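\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Mart}{\mathsf{M}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}
\title[Martingales determined by their marginals]{Generic continuous martingales are determined by their marginals in dimension $\boldsymbol{d\geq 2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Br\"uckerhoff and Juillet proved that martingale optimal transport is unstable in the plane by perturbing two marginals so that a single martingale coupling survives. We determine how far this phenomenon goes when a marginal is prescribed at every time of $[0,1]$. For $d\geq2$, a Baire-generic continuous martingale (for the $\W_1$ topology on path space) is the only martingale with its one-time marginals. For $d=1$ such martingales are nowhere dense. It follows that for $d\geq 2$ the transport problem is as unstable as possible at every continuous family of marginals in convex order: for a continuous cost of linear growth depending on finitely many dates, the values of nearby problems accumulate at every number between the minimal and the maximal cost. We also show that Brownian motion, together with one suitable and arbitrarily small extra coordinate, is determined by its marginals. Finally, we construct a $\W_1$-Lipschitz family of planar marginals whose only martingale is continuous and of infinite variation.
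\end{abstract}

\maketitle

\section{Introduction}

For a separable Banach space $E$, let $\mathcal P_1(E)$ be the set of probability measures on $E$ with finite first moment, equipped with the Wasserstein distance $\W_1$. In this paper a \emph{peacock} on $\R^d$ is a $\W_1$-continuous curve $\bmu=(\mu_t)_{t\in[0,1]}$ in $\mathcal P_1(\R^d)$ which is non-decreasing for the convex order $\leq_c$. We write $\bmu^n\to\bmu$ if $\sup_t\W_1(\mu^n_t,\mu_t)\to0$.

Let $\Pi_M(\bmu)$ be the set of laws of the martingales $(X_t)_{t\in[0,1]}$ with $X_t\sim\mu_t$ for all $t$. Laws are identified with their finite-dimensional distributions, and neither continuous paths nor the Markov property are required. This set is never empty \cite{HiRo}. A \emph{cost} is a functional $c(X)=\bar c(X_{t_1},\dots,X_{t_k})$, where $\bar c$ is continuous and grows at most linearly. The martingale optimal transport problem with all marginals prescribed is
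\begin{equation}\label{eq:MOT}\tag{MOT}
V_c(\bmu)=\inf_{P\in\Pi_M(\bmu)}\E_P[c(X)].
\end{equation}
We denote the corresponding supremum by $\overline V_c(\bmu)$. A martingale with marginals $\bmu$, or its law $P$, is called \emph{rigid} if $\Pi_M(\bmu)=\{P\}$.

\subsection*{Continuous fitting in d $\boldsymbol{=1}$}

On the line, the transport problem with two marginals is stable \cite{BaPa,BJMP,Wi}. For real peacocks the following three facts serve as our points of comparison.

\begin{itemize}
\item[(F1)] \textit{Lipschitz kernels.} Every real peacock has a Lipschitz--Markov martingale (Kellerer \cite{Ke}, see also \cite{BHS}). In particular, for this martingale and every bounded $1$-Lipschitz $g$ there is a $1$-Lipschitz $f$ with $\E[g(X_1)\mid X_0]=f(X_0)$.

\item[(F2)] \textit{Continuous selection.} There is exactly one way of assigning to each real peacock $\bmu$ an element of $\Pi_M(\bmu)$ that depends continuously on $\bmu$ (Lowther \cite{Lo}).

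\item[(F3)] \textit{Finite variation.} Let $\mathcal M_1(\mu,\nu)$ be the minimum of $\E|Y-X|$ over the martingale couplings of $\mu\leq_c\nu$. Jourdain and Margheriti \cite{JoMa} proved that on the line
\begin{equation}\label{eq:MWI}\tag{MWI}
\mathcal M_1(\mu,\nu)\leq2\,\W_1(\mu,\nu).
\end{equation}
Concatenating optimal couplings along dyadic partitions and passing to the limit, one sees that a real peacock which is $L$-Lipschitz for $\W_1$ has a martingale of expected total variation at most $2L$. See \cite{Ho} for martingales of least variation.
\end{itemize}

Real Brownian motion is far from rigid: there is a large supply of ``fake'' Brownian motions, see \cite{MaYo,HaKl,BLPS}. Rigid real martingales do exist. Approximation by marginals that determine their martingale underlies the uniqueness in (F2). Moreover, Br\"uckerhoff, Huesmann and Juillet \cite{BHJ} show that their non self-improvable peacocks have a single martingale.

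\subsection*{Rigidity in d $\boldsymbol{\geq2}$}

Br\"uckerhoff and Juillet \cite{BrJu} tilt one step of a simple random walk out of the line. The two tilted marginals have only one martingale coupling, and this disproves both stability and \eqref{eq:MWI}, with any constant, in the plane. The versions of \eqref{eq:MWI} with exponent in $[1,2)$ fail as well \cite{JoSh}. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP} recently obtained instability for irreducible pairs converging in total variation. Positive results for two marginals under non-degeneracy assumptions are given in \cite{BHP,MaWi}. For planar peacocks, Juillet \cite{Ju} showed that Lipschitz--Markov martingales need not exist, and Pammer, Robinson and Schachermayer \cite{PRS} found a continuous strong Markov fake Brownian motion.

These counterexamples concern particular marginals. Our first result says that, once all marginals are prescribed, the uniqueness observed in \cite{BrJu} is the typical situation. Let $\Mart_d$ be the set of martingale laws in $\mathcal P_1(C([0,1],\R^d))$, where paths carry the uniform norm. It is a closed subset, hence a complete metric space for $\W_1$.

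\begin{theorem}\label{thm:generic}
For $d\geq2$ the rigid laws form a dense $G_\delta$ subset of $\Mart_d$. For $d=1$ they form a nowhere dense subset of $\Mart_1$.
\end{theorem}

As a consequence we obtain a complete description of the instability of \eqref{eq:MOT}.

\begin{theorem}\label{thm:unstable}
Let $d\geq2$ and let $\bmu$ be any peacock on $\R^d$.
\begin{itemize}
\item[(i)] For every $P\in\Pi_M(\bmu)$ there are peacocks $\bmu^n\to\bmu$ and laws $P_n\in\Mart_d$ such that $\Pi_M(\bmu^n)=\{P_n\}$ and $P_n\to P$ in finite-dimensional distributions.
\item[(ii)] For every cost $c$, the set of all limits of $V_c(\bmu^n)$ along sequences $\bmu^n\to\bmu$ is the interval $[V_c(\bmu),\overline V_c(\bmu)]$. Thus $V_c$ is continuous at $\bmu$ if and only if all elements of $\Pi_M(\bmu)$ have the same expected cost.
\item[(iii)] A map that assigns to each peacock on $\R^d$ one of its martingale laws is continuous at $\bmu$, for finite-dimensional distributions, if and only if $\Pi_M(\bmu)$ is a singleton.
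\end{itemize}
\end{theorem}

In contrast with (F2), every method of fitting martingales to marginals is therefore discontinuous wherever it has a choice to make. This includes the marginals of planar Brownian motion.

Theorem \ref{thm:generic} perturbs all coordinates of the given martingale. In the example of \cite{BrJu}, uniqueness comes from a small transversal component added to a random walk. The next result is a counterpart in continuous time in which the walk becomes an exact Brownian motion.

\begin{theorem}\label{thm:BM}
For every $d\geq2$ and $\eps>0$ there is a rigid continuous martingale $(B,Z)$ in $\R^{d-1}\times\R$, started at the origin, such that $B$ is a standard Brownian motion and $|Z|\leq\eps$.
\end{theorem}

Our last result is an explicit example showing that (F3) fails in the plane.

\begin{theorem}\label{thm:Lip}
There is a peacock $\bmu$ supported in $[-1,3]\times[0,1]$ such that
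\begin{equation*}
\W_1(\mu_s,\mu_t)\leq7(t-s)\quad\text{and}\quad\mathcal M_1(\mu_0,\mu_t)\geq\tfrac12\sqrt t\qquad\text{for }0\leq s\leq t\leq1,
\end{equation*}
and such that $\Pi_M(\bmu)$ has exactly one element. This martingale is continuous, and almost surely its $p$-variation is infinite for every $p\in[1,2)$.
\end{theorem}

The square root is extremal, since $\mathcal M_1(\mu,\nu)^2\leq\int|x|^2\de(\nu-\mu)\leq2R\,\W_1(\mu,\nu)$ for measures $\mu\leq_c\nu$ on the centred ball of radius $R$. After rescaling, the pairs of \cite{BrJu} already attain this exponent. Here it is attained with a fixed first marginal and along a single Lipschitz curve.

\begin{remark}
Three ingredients of the proofs are borrowed. The projection argument in Lemma \ref{lem:step}(i) is that of \cite[Lemma 1.1]{BrJu}; see also \cite{Ju}. The kernels $K_O$ below are the balayage kernels of Chacon and Walsh \cite{ChWa}, also known as Kellerer dilations, and their uniqueness property is classical (cf.\ \cite{BHJ}). Deriving generic uniqueness from the semicontinuity of a solution set goes back to Orlicz \cite{Or}.
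\end{remark}

\section{Proofs}

Let $O\subset\R$ be a finite union of bounded open intervals. We define a martingale kernel $K_O$ by $K_O(z,\cdot)=\delta_z$ for $z\notin O$, and by
\begin{equation*}
K_O(z,\cdot)=\frac{b-z}{b-a}\,\delta_a+\frac{z-a}{b-a}\,\delta_b
\end{equation*}
if $z$ lies in the connected component $(a,b)$ of $O$.

\begin{lemma}\label{lem:step}
Let $V$ be an integrable random vector, $\F$ a $\sigma$-field and $U=\E[V\mid\F]$.
\begin{itemize}
\item[(i)] If $L$ is a linear map and $LU$ and $LV$ have the same law, then $LU=LV$ a.s.
\item[(ii)] If $V$ is real and $\Law(V)=\Law(U)K_O$, then $\Law(V\mid\F)=K_O(U,\cdot)$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i): The function $\varphi(x)=\sqrt{1+|x|^2}$ is Lipschitz and strictly convex. The variable $\varphi(LV)-\varphi(LU)-\nabla\varphi(LU)\cdot(LV-LU)$ is non-negative and has mean zero. Hence it vanishes, which forces $LV=LU$.

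Item (ii): Let $a\notin O$. The function $|\cdot-a|$ is affine on the closure of each component of $O$, so $\E|V-a|=\E|U-a|$. Therefore the non-negative variable $|V-a|-\operatorname{sgn}(U-a)(V-a)$, with $\operatorname{sgn}0=0$, has mean zero. It follows that, almost surely, $U\geq a$ implies $V\geq a$ and $U\leq a$ implies $V\leq a$.

We apply this to a countable dense subset of $\R\setminus O$ that contains the finite set $\partial O$. It gives $V=U$ on $\{U\notin O\}$, and $V\in[a,b]$ when $U$ lies in a component $(a,b)$. In the second case $V\in\{a,b\}$, because $\Law(V)$ does not charge $O$. A law on two given points is determined by its mean.
\end{proof}

Put $D_n=\{k2^{-n}:0\leq k\leq2^n\}$ and $D=\bigcup_nD_n$. We metrize weak convergence of laws on $(\R^d)^D$ by the complete metric
\begin{equation*}
\rho(P,Q)=\inf_{X\sim P,\;Y\sim Q}\E\sum_{n\geq1}2^{-n}\Big(1\wedge\max_{t\in D_n}|X_t-Y_t|\Big).
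\end{equation*}
Two laws that agree on $D_n$ are at distance at most $2^{-n}$. A \emph{$D$-martingale} is a martingale indexed by $D$. For a $D$-martingale law $P$, let $r(P)$ be the $\rho$-diameter of the set of all $D$-martingale laws with the same one-time marginals as $P$. The next lemma collects standard facts.

\begin{lemma}\label{lem:compact}
Let $\bmu$ be a peacock on $\R^d$.
\begin{itemize}
\item[(i)] If $D\subset I\subset[0,1]$, every martingale $(X_t)_{t\in I}$ with $X_t\sim\mu_t$ is continuous in $L^1$. Restriction to $D$ identifies $\Pi_M(\bmu)$ with the set of $D$-martingale laws with marginals $(\mu_t)_{t\in D}$. In particular, $P\in\Pi_M(\bmu)$ is rigid if and only if $r(P)=0$.
\item[(ii)] Let $Q_n$ and $P$ be $D$-martingale laws such that, at each $t\in D$, the marginal of $Q_n$ converges in $\W_1$ to that of $P$. Then $(Q_n)$ is relatively compact, its limit points are $D$-martingale laws with the marginals of $P$, and $\limsup_nr(Q_n)\leq r(P)$.
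\item[(iii)] Let $\bmu^n$ be peacocks with $\W_1(\mu^n_t,\mu_t)\to0$ for all $t\in D$. Then $\bmu^n\to\bmu$. If $Q_n\in\Pi_M(\bmu^n)$ converges to $Q\in\Pi_M(\bmu)$ for $\rho$, then all finite-dimensional distributions converge, and $\E_{Q_n}[c]\to\E_Q[c]$ for every cost $c$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i): Let $t_n\to t$ monotonically in $I$. By martingale convergence, $X_{t_n}$ has an $L^1$-limit of law $\mu_t$. This limit and $X_t$, taken in the appropriate order, form a one-step martingale. They coincide by Lemma \ref{lem:step}(i). Hence the law of $X$ is determined by its restriction to $D$. Conversely, a $D$-martingale with marginals $(\mu_t)_{t\in D}$ extends to an element of $\Pi_M(\bmu)$ by taking $L^1$-limits from the right.

Item (ii): On a countable product, tightness follows from tightness of the marginals. The martingale identities pass to the limit because each coordinate is uniformly integrable. For the last claim, apply this to pairs of laws with the marginals of $Q_n$ whose distance is at least $r(Q_n)-1/n$.

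Item (iii): Let $t_n\to t$. Since $\mu^n_{t_n}\leq_c\mu_1^n$, testing with the functions $(|x|-R)^+$ shows that $(\mu^n_{t_n})$ is relatively compact for $\W_1$. A limit point $\eta$ satisfies $\mu_s\leq_c\eta\leq_c\mu_u$ for all dyadic $s<t<u$, where we take $s=0$ if $t=0$ and $u=1$ if $t=1$. Continuity of $\bmu$ gives $\eta=\mu_t$. The same holds along subsequences, so the convergence is uniform.

For a finite set $T\subset[0,1]$, the argument of (ii) applies to the index set $D\cup T$. By (i), each limit point is determined by its restriction to $D$, which is $Q$. Convergence of the costs follows by uniform integrability.
\end{proof}

For a process $X$ whose index set contains $D$ we write
\begin{equation*}
\Delta_n(X)=\sum_{k=0}^{2^n-1}\E\big|X_{(k+1)2^{-n}}-X_{k2^{-n}}\big|^4,\qquad
\omega_n(X)=\max_{0\leq k<2^n}\ \sup_{t\in D\cap[k2^{-n},(k+1)2^{-n}]}\big|X_t-X_{k2^{-n}}\big|.
\end{equation*}
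If $X$ is a martingale, Doob's inequality on each dyadic interval gives
\begin{equation}\label{eq:Doob}
\E\,\omega_n(X)^4\leq4\,\Delta_n(X).
\end{equation}

The following lemma is the only place where the proof of Theorem \ref{thm:generic} uses $d\geq2$. The idea is to split one atom at a time, along a line that meets no other atom.

\begin{lemma}\label{lem:tree}
Let $d\geq2$, $p\in[1,\infty)$ and $\eps>0$, and let $(X_t)_{t\in D_n}$ be an $\R^d$-valued martingale in $L^p$. There is a bounded continuous martingale $(Y_t)_{t\in[0,1]}$ such that
\begin{itemize}
\item[(a)] $X$ and $Y$ can be coupled with $\big\|\max_{t\in D_n}|X_t-Y_t|\big\|_p\leq\eps$;
\item[(b)] every martingale with the marginals of $Y$ has the same law as $Y$ on $D_n$. In particular, $r(\Law(Y))\leq2^{-n}$.
\end{itemize}
\end{lemma}

\begin{proof}
As $D_n$ is finite and $\eps$ is arbitrary, for (a) it suffices to achieve $\|X_t-Y_t\|_p\leq\eps$ for each $t\in D_n$.

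\textit{Step 1: a finite filtration.} For $t\in D_n$ choose a simple $\sigma(X_t)$-measurable variable $\tilde X_t$ with $\|X_t-\tilde X_t\|_p\leq\eps/4$, and let $\G_t=\sigma(\tilde X_s:s\in D_n,\,s\leq t)$. Then $\E[X_1\mid\G_t]=\E[X_t\mid\G_t]$, so that
\begin{equation}\label{eq:finite}
\big\|X_t-\E[X_1\mid\G_t]\big\|_p\leq\eps/2.
\end{equation}
After discarding a null set, all atoms of the finite $\sigma$-field $\G_1$ have positive probability. By inserting intermediate $\sigma$-fields we obtain times $0=s_0<\dots<s_N=1$, which include $D_n$, and a chain $\A_0\subset\dots\subset\A_N$ with two properties. First, $\A_k=\G_{s_k}$ whenever $s_k\in D_n$. Second, $\A_k$ either equals $\A_{k-1}$ or arises from it by splitting one atom in two.

\textit{Step 2: general position.} The $\G_1$-measurable $\R^d$-valued variables $\xi$ form a finite-dimensional vector space. For pairwise disjoint non-empty sets $A_1,\dots,A_l\in\G_1$, the linear map
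\begin{equation*}
\xi\mapsto\big(\E[\xi\mid A_1],\dots,\E[\xi\mid A_l]\big)\in(\R^d)^l
\end{equation*}
is onto. Since $d\geq2$, the collinear triples are Lebesgue-null in $(\R^d)^3$. Hence almost every $\xi$ has the following property: its means over two disjoint non-empty sets of $\G_1$ are never equal, and its means over three pairwise disjoint non-empty sets of $\G_1$ are never collinear.

Fix such a $\xi$ with $|\xi-\E[X_1\mid\G_1]|\leq\eps/2$, and put $S_k=\E[\xi\mid\A_k]$. By \eqref{eq:finite}, $\|S_k-X_{s_k}\|_p\leq\eps$ whenever $s_k\in D_n$.

Suppose that an atom $A$ is split into $A'$ and $A''$ at step $k$. Let $x_k,a_k,b_k$ be the means of $\xi$ over $A,A',A''$, and let $\ell_k$ be the line through $a_k$ and $b_k$. The point $x_k$ lies strictly between $a_k$ and $b_k$. On every other atom of $\A_{k-1}$ we have $S_k=S_{k-1}\notin\ell_k$. Thus $S$ is a Markov chain which at step $k$ moves from $x_k$ to $\{a_k,b_k\}$ and otherwise stays where it is.

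\textit{Step 3: interpolation.} Let $Y_0\sim\Law(S_0)$ and let $\beta$ be an independent real Brownian motion. On $[s_{k-1},s_k]$ we keep $Y$ constant, unless step $k$ is a splitting and $Y_{s_{k-1}}=x_k$. In that case we set
\begin{equation*}
Y_t=a_k+(b_k-a_k)\,\mathbb P\big(\beta_{s_k}-\beta_{s_{k-1}}\leq q_k\mid\beta_u,\ u\leq t\big),
\end{equation*}
where $q_k$ is chosen so that the value at $t=s_{k-1}$ is $x_k$. Then $Y$ is a bounded continuous martingale and $(Y_{s_k})_k$ has the law of $S$. This proves (a).

\textit{Step 4: uniqueness.} Let $Y'$ be a martingale with the marginals of $Y$, and put $U=Y'_{s_{k-1}}$ and $V=Y'_{s_k}$. If step $k$ is not a splitting, then $V=U$ by Lemma \ref{lem:step}(i).

Otherwise let $L$ be the orthogonal projection onto $(b_k-a_k)^\perp$. As $LS_k=LS_{k-1}$, Lemma \ref{lem:step}(i) gives $LV=LU$. Consequently, up to null sets,
\begin{equation*}
\{U=x_k\}=\{U\in\ell_k\}=\{V\in\ell_k\}=\{V\in\{a_k,b_k\}\}.
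\end{equation*}
On this event, the conditional law of $V$ given the past up to time $s_{k-1}$ is the unique law on $\{a_k,b_k\}$ with mean $x_k$. Conditionally on the complementary event, $(U,V)$ is a one-step martingale with equal marginals, so $V=U$ there. Hence $(Y'_{s_k})_k$ is a Markov chain with the initial law and the transitions of $S$, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
By Lemma \ref{lem:compact}, the sets $\{P\in\Mart_d:r(P)<1/m\}$ are open, and their intersection over $m\geq1$ is the set of rigid laws.

Let $d\geq2$. By Baire's theorem it suffices to show that each of these sets is dense. Laws of bounded martingales are dense in $\Mart_d$: stop $X$ when $|X|$ reaches $R$, multiply it by $\mathbf 1_{\{|X_0|\leq R\}}$, and let $R\to\infty$. So let $X$ be a bounded continuous martingale. Then $\|\omega_n(X)\|_4\to0$ by dominated convergence. The sums $\Sigma_n$ of the squared increments of $X$ along $D_n$ are bounded in $L^2$ by Burkholder's inequality. Therefore
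\begin{equation*}
\Delta_n(X)\leq\E\big[\omega_n(X)^2\,\Sigma_n\big]\leq\|\omega_n(X)\|_4^2\,\|\Sigma_n\|_2\to0.
\end{equation*}
Apply Lemma \ref{lem:tree} on $D_n$ with $p=4$, and with $\eps\leq1/n$ so small that the resulting martingale $Y^n$ satisfies $\Delta_n(Y^n)\leq\Delta_n(X)+1/n$. By \eqref{eq:Doob},
\begin{equation*}
\E\sup_{t\in[0,1]}|X_t-Y^n_t|\leq\frac1n+\E\,\omega_n(X)+\E\,\omega_n(Y^n)\to0.
\end{equation*}
Since $r(\Law(Y^n))\leq2^{-n}$, density follows.

Let $d=1$. Denote by $\mathsf L$ the set of $P\in\Mart_1$ such that $\E_P[\cos X_1\mid X_0]=f(X_0)$ for some $1$-Lipschitz $f:\R\to[-1,1]$. By (F1), $\mathsf L$ contains every rigid law of $\Mart_1$. It is closed: by the Arzel\`a--Ascoli theorem, the identities $\E_P[h(X_0)(\cos X_1-f(X_0))]=0$ for $h\in C_c(\R)$ pass to the limit.

It remains to see that $\mathsf L$ has empty interior. Given $P\in\Mart_1$, choose distinct points $a,b\in(0,1/10)$ that are not atoms of its initial law. Let $Q$ be the mixture, with equal weights, of the constant path $a$ and of Brownian motion started at $b$. For $\lambda\in(0,1)$, a function $f$ associated with $(1-\lambda)P+\lambda Q$ would satisfy
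\begin{equation*}
f(a)-f(b)=\cos a-e^{-1/2}\cos b>\tfrac1{10}>|a-b|.
\end{equation*}
So these mixtures lie outside $\mathsf L$, and they tend to $P$ as $\lambda\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unstable}]
Item (i): Apply Lemma \ref{lem:tree} to the restriction of $P$ to $D_n$, with $p=1$ and $\eps=1/n$, and call the result $Y^n$. By Theorem \ref{thm:generic} there is a rigid $P_n\in\Mart_d$ within $\W_1$-distance $1/n$ of $\Law(Y^n)$. Let $\bmu^n$ be its peacock. Then $\rho(P_n,P)\to0$ and $\W_1(\mu^n_t,\mu_t)\to0$ for all $t\in D$. We conclude by Lemma \ref{lem:compact}(iii).

Item (ii): By Lemma \ref{lem:compact}, $\Pi_M(\bmu)$ is compact and $P\mapsto\E_P[c]$ is continuous on it. As $\Pi_M(\bmu)$ is also convex, the range of this map is $[V_c(\bmu),\overline V_c(\bmu)]$. For $P\in\Pi_M(\bmu)$, the sequence from (i) satisfies $V_c(\bmu^n)=\E_{P_n}[c]\to\E_P[c]$. Conversely, let $\bmu^n\to\bmu$ be arbitrary. By Lemma \ref{lem:compact}, minimizers for $\bmu^n$ converge along a subsequence to an element of $\Pi_M(\bmu)$, together with their costs. So any limit of $V_c(\bmu^n)$ belongs to the interval.

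Item (iii): If $\Pi_M(\bmu)$ is a singleton, continuity follows from Lemma \ref{lem:compact}. Otherwise apply (i) to a law different from the one assigned to $\bmu$.
\end{proof}

We turn to Theorem \ref{thm:BM} and fix $d\geq2$ and $\eps>0$. The extra coordinate will record the recent path of the Brownian motion through very small moves.

A \emph{rule} assigns to each $x\in\R^{d-1}$ a finite union $O(x)$ of open intervals, with closure in $(-\eps,\eps)$. We require $O$ to be constant on the cells of a finite Borel partition of $\R^{d-1}$ whose cells have Lebesgue-null boundaries. A \emph{scheme} consists of $N\geq0$ dyadic times $0<t_1<\dots<t_N<1$ and rules $O_1,\dots,O_N$. We put $t_0=0$ and $t_{N+1}=1$.

The process $(B,Z)$ of a scheme is defined as follows. The component $B$ is a standard Brownian motion in $\R^{d-1}$. The component $Z$ starts at $0$, is right-continuous, and moves only at the times $t_1,\dots,t_N$. Given $B$ and the earlier values of $Z$,
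\begin{equation}\label{eq:scheme}
Z_{t_k}\sim K_{O_k(B_{t_k})}(Z_{t_{k-1}},\cdot).
\end{equation}
Then $(B,Z)$ is a martingale, and $Z$ takes finitely many values, all in $(-\eps,\eps)$.

Let $\mathcal E$ be the set of laws on $(\R^d)^D$ that come from schemes, and let $\overline{\mathcal E}$ be its $\rho$-closure. Under every law in $\overline{\mathcal E}$, the component $B$ is Brownian, $Z_0=0$ and $|Z|\leq\eps$. By uniform integrability, $\overline{\mathcal E}$ consists of $D$-martingale laws, and $\rho$-convergence in $\overline{\mathcal E}$ implies $\W_1$-convergence of the marginals. By Lemma \ref{lem:compact}(ii), $r$ is upper semicontinuous on $\overline{\mathcal E}$.

\begin{lemma}\label{lem:obey}
Let $(B',Z')$ be a $D$-martingale with the same marginals as the process $(B,Z)$ of a scheme. Let $(\F_t)$ be its natural filtration and $\F_{t-}=\bigvee_{s<t}\F_s$.
\begin{itemize}
\item[(i)] The process $Z'$ moves only at the times $t_1,\dots,t_N$, and
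\begin{equation*}
\Law(Z'_{t_k}\mid\F_{t_k-})=K_{O_k(B'_{t_k})}(Z'_{t_{k-1}},\cdot),\qquad1\leq k\leq N.
\end{equation*}
\item[(ii)] If in addition $B'$ has the same law as $B$ on each of the sets $D\cap(t_k,t_{k+1})$, $0\leq k\leq N$, then $(B',Z')$ has the same law as $(B,Z)$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i): By Lemma \ref{lem:step}(i), $Z'$ is constant on $D\cap[t_{k-1},t_k)$ for $1\leq k\leq N$ and on $D\cap[t_N,1]$. Hence $\E[Z'_{t_k}\mid\F_{t_k-}]=Z'_{t_{k-1}}$. By Lemma \ref{lem:compact}(i), $B'$ is continuous in $L^1$, so $B'_{t_k}$ is $\F_{t_k-}$-measurable up to null sets. Letting $s\uparrow t_k$ in the marginals, we also see that $(B'_{t_k},Z'_{t_{k-1}})$ has the law of $(B_{t_k},Z_{t_{k-1}})$.

Now condition on an event $\{O_k(B'_{t_k})=O\}$ of positive probability. The conditional laws of $Z'_{t_{k-1}}$ and of $Z'_{t_k}$ are the same as for the scheme, so by \eqref{eq:scheme} the second is the image of the first under $K_O$. Lemma \ref{lem:step}(ii) gives the claim.

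Item (ii): By $L^1$-continuity, $B'$ has the law of $B$ on each set $D\cap[t_k,t_{k+1}]$. It therefore extends to a continuous martingale for $\F_t=\sigma((B'_s,Z'_s):s\in D,\,s\leq t)$. Its covariation can be computed from the paths on each of these intervals, and equals $t\,\mathrm{Id}$. By L\'evy's theorem, the increments of $B'$ after $t_k$ form a Brownian motion independent of $\F_{t_k}$. Together with (i), this determines the law of $(B',Z')$ by induction on $k$.
\end{proof}

\begin{lemma}\label{lem:record}
For every $P\in\mathcal E$ there are $P_n\in\mathcal E$ with $\rho(P_n,P)\to0$ and $r(P_n)\to0$.
\end{lemma}

\begin{proof}
Take a scheme for $P$, and let $n$ be so large that its times $t_k$ belong to $D_{n-1}$. Partition $\R^{d-1}$ into the half-open dyadic cubes of side $2^{-n}$ in $[-n,n)^{d-1}$ and the complement of that box. Let $j(x)\in\{1,\dots,J\}$ be the number of the cell containing $x$.

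We add a rule at each time $s\in D_n\setminus\{t_0,\dots,t_{N+1}\}$, in chronological order. Let $A_s$ be the finite set of values taken by $Z$ just before $s$ in the scheme built so far. Choose $\eta_s>0$ such that $J\eta_s\leq4^{-n}$ and the intervals $[z-J\eta_s,z+J\eta_s]$, $z\in A_s$, are disjoint and contained in $(-\eps,\eps)$. The rule added at time $s$ is
\begin{equation*}
x\mapsto\bigcup_{z\in A_s}\big(z-j(x)\eta_s,\ z+j(x)\eta_s\big).
\end{equation*}
Let $(B,Z^n)$ be the process of the resulting scheme and $P_n$ its law.

Each kernel $K_O$ preserves means and is stochastically increasing. Hence
\begin{equation*}
\W_1\big(K_O(z,\cdot),K_O(z',\cdot)\big)=|z-z'|.
\end{equation*}
We use the same $B$ in both schemes and couple the transitions at the times $t_k$ optimally. There are at most $2^n$ added jumps, each of size at most $4^{-n}$, so $\E|Z^n_t-Z_t|\leq2^{-n}$ for all $t$. Thus $P_n\to P$.

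Let $(B',Z')$ be any $D$-martingale with the marginals of $P_n$, and call its law $Q_n$. By Lemma \ref{lem:obey}(i), at each added time $s$ we have almost surely
\begin{equation*}
Z'_{s-2^{-n}}\in A_s\quad\text{and}\quad|Z'_s-Z'_{s-2^{-n}}|=j(B'_s)\,\eta_s.
\end{equation*}
By the choice of $\eta_s$, the value $Z'_s$ determines both $Z'_{s-2^{-n}}$ and $j(B'_s)$. Going backwards in time, we see that for $0\leq k\leq N$ the vector
\begin{equation*}
\big(j(B'_s):s\in D_n\cap(t_k,t_{k+1})\big)
\end{equation*}
is a function of the single variable $Z'_{t_{k+1}-2^{-n}}$. This function depends only on the scheme, and the law of that variable is prescribed. So the vector has the same law as for Brownian motion.

By Lemma \ref{lem:compact}(ii), $(Q_n)$ is relatively compact and each limit point $Q$ is a $D$-martingale law with the marginals of $P$. The cubes shrink and the boxes exhaust $\R^{d-1}$. Hence, under $Q$, the first component has the Brownian law on each set $D\cap(t_k,t_{k+1})$. Lemma \ref{lem:obey}(ii) gives $Q=P$. Since this holds for every choice of the laws $Q_n$, we get $r(P_n)\to0$.
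\end{proof}

\begin{lemma}\label{lem:small}
For every $\delta>0$, the laws of the schemes in which all jumps of $Z$ have size at most $\delta$ are dense in $\mathcal E$.
\end{lemma}

\begin{proof}
For a finite union $O$ of bounded open intervals, put
\begin{equation*}
O'=O\setminus\delta\mathbb Z\quad\text{and}\quad O''=O\setminus\delta\big(\mathbb Z+\tfrac12\big).
\end{equation*}
Consider the Markov chain that starts at $z$ and uses $K_{O'}$ and $K_{O''}$ alternately. Its jumps have size at most $\delta$. If $z\notin O$, it stays at $z$. If $z$ lies in a component $(a,b)$ of $O$, it is a martingale with values in a finite subset of $[a,b]$, so it is eventually constant. Its final value lies outside $O'\cup O''=O$, hence in $\{a,b\}$. In both cases its law after $R$ steps tends to $K_O(z,\cdot)$ in total variation as $R\to\infty$.

Given a scheme, replace each rule $O_k$ by $R$ rules alternating between $O_k(\cdot)'$ and $O_k(\cdot)''$, placed at dyadic times in $(t_k-h,t_k]$, with $h$ smaller than all gaps $t_k-t_{k-1}$. The point $B_{t_k}$ lies almost surely in the interior of a cell of $O_k$. So, with probability tending to one as $h\to0$, the map $s\mapsto O_k(B_s)$ is constant on $[t_k-h,t_k]$ for every $k$.

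Only finitely many pairs $(z,O)$ occur in the original scheme. For $R$ large and $h$ small we can therefore couple the two processes so that, with probability as close to one as we wish, they agree outside $\bigcup_k(t_k-h,t_k)$. Any fixed $D_n$ avoids this union when $h$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
For $m\geq1$ consider the sets
\begin{equation*}
G_m=\big\{P\in\overline{\mathcal E}:r(P)<1/m\big\},\qquad
H_m=\big\{P\in\overline{\mathcal E}:\inf\nolimits_n\Delta_n(Z)<1/m\text{ under }P\big\}.
\end{equation*}
The set $G_m$ is open in $\overline{\mathcal E}$, and dense by Lemma \ref{lem:record}. The set $H_m$ is open because $Z$ is uniformly bounded. If a scheme has jumps of size at most $\delta$ and all its times lie in $D_n$, then $\Delta_n(Z)\leq\delta^2\,\E Z_1^2\leq\delta^2\eps^2$. So $H_m$ is dense by Lemma \ref{lem:small}.

By Baire's theorem some law $P$ belongs to all the sets $G_m$ and $H_m$. By \eqref{eq:Doob}, $\inf_n\omega_n(Z)=0$ almost surely under $P$. Since $|Z_t-Z_s|\leq3\,\omega_n(Z)$ whenever $s,t\in D$ and $|t-s|\leq2^{-n}$, the paths of $Z$ are uniformly continuous on $D$. Hence $(B,Z)$ extends to a continuous martingale on $[0,1]$ with $B$ Brownian and $|Z|\leq\eps$. It is rigid because $r(P)=0$.
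\end{proof}

The example of Theorem \ref{thm:Lip} is built from a self-similar real martingale.

\begin{lemma}\label{lem:self}
There is a continuous real martingale $M$ with $M_0=0$ and $M_1\in\{-1,1\}$ such that
\begin{itemize}
\item[(a)] $\E M_t^2=t$ and $\E|M_t|\geq\frac12\sqrt t$ for all $t\in[0,1]$;
\item[(b)] if $M'$ is a martingale for some filtration $(\F_t)$ and has the marginals of $M$, then $M'$ has the law of $M$ and is independent of $\F_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathsf N$ be the set of laws of continuous martingales with $M_0=0$ and $M_1\in\{-1,1\}$. Define a distance $\gamma$ on $\mathsf N$ by
\begin{equation*}
\gamma(P,Q)^4=\inf\big\{\E\sup\nolimits_t|M_t-\tilde M_t|^4:\ M\sim P,\ \tilde M\sim Q,\ M_1=\tilde M_1\big\}.
\end{equation*}
This is the average of $\W_4^4$ between the conditional laws given the two possible endpoints. Hence $(\mathsf N,\gamma)$ is a non-empty complete metric space.

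Let $M^1,M^2,M^3$ be independent with law $P\in\mathsf N$, and put $\zeta=\frac12(M^1_1+M^2_1)\in\{-1,0,1\}$. Let $\Phi(P)\in\mathsf N$ be the law of
\begin{equation}\label{eq:self}
t\mapsto\begin{cases}
\frac12M^1_{4t},&0\leq t\leq\frac14,\\[2pt]
\frac12M^1_1+\frac12M^2_{4t-1},&\frac14\leq t\leq\frac12,\\[2pt]
\zeta+\mathbf 1_{\{\zeta=0\}}M^3_{2t-1},&\frac12\leq t\leq1.
\end{cases}
\end{equation}
Using three independent couplings with equal endpoints, and $\mathbb P(\zeta=0)=\frac12$, we obtain
\begin{equation*}
\gamma(\Phi(P),\Phi(Q))^4\leq\Big(\frac1{16}+\frac1{16}+\frac12\Big)\gamma(P,Q)^4.
\end{equation*}
So $\Phi$ has a fixed point, which we take as the law of $M$.

Item (a): By \eqref{eq:self}, on the three intervals the function $v(t)=\E M_t^2$ equals $\frac14v(4t)$, $\frac14+\frac14v(4t-1)$ and $\frac12+\frac12v(2t-1)$ respectively. Hence $\sup_t|v(t)-t|\leq\frac12\sup_t|v(t)-t|$, that is, $v(t)=t$. The first line of \eqref{eq:self} gives $|M_{4^{-n}}|=2^{-n}$. For $4^{-n}\leq t\leq4^{-n+1}$ it follows that $\E|M_t|\geq2^{-n}\geq\frac12\sqrt t$.

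Item (b): Put $T_0=\{0,1\}$ and
\begin{equation*}
T_{n+1}=\tfrac14T_n\cup\big(\tfrac14+\tfrac14T_n\big)\cup\big(\tfrac12+\tfrac12T_n\big).
\end{equation*}
These finite sets increase, and $T_n$ has mesh $2^{-n}$. We claim that for consecutive points $s<t$ of $T_n$ there is a finite union of open intervals $O\subset(-1,1)$ with $\Law(M_t)=\Law(M_s)K_O$. For $n=0$ take $O=(-1,1)$. If $O$ works for a pair in $T_n$, then by \eqref{eq:self} the sets
\begin{equation*}
\tfrac12O,\qquad\big(\tfrac12O-\tfrac12\big)\cup\big(\tfrac12O+\tfrac12\big),\qquad O
\end{equation*}
work for its three images in $T_{n+1}$. This proves the claim.

By Lemma \ref{lem:step}(ii), $\Law(M'_t\mid\F_s)=K_O(M'_s,\cdot)$ for all such pairs, and the same holds for $M$ in its own filtration. Since $M'_0=0$, the conditional law of $(M'_t)_{t\in T_n}$ given $\F_0$ is the law of $(M_t)_{t\in T_n}$. We conclude by $L^1$-continuity.
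\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Lip}]
We place translates of $M$ on a Cantor set of horizontal lines. A martingale cannot change lines, whereas an ordinary transport can do so cheaply.

Let $(u_i,u'_i)_{i\geq1}$ be independent fair bits in $\{0,1\}$, independent of the martingale $M$ of Lemma \ref{lem:self}. Set
\begin{equation*}
S=\sum_{i\geq1}2^{-i}(u_i+u_i'),\qquad Z=\sum_{i\geq1}8^{-i}(u_i+2u_i'),\qquad X_t=(S+M_t,\,Z),
\end{equation*}
and let $\mu_t=\Law(X_t)$. Then $X$ is a continuous martingale with values in $[-1,3]\times[0,1]$. The base-$8$ digits of $Z$ determine all the bits, so $S=\psi(Z)$ for a bounded Borel function $\psi$.

\textit{Uniqueness.} Let $X'$ be a martingale with marginals $\bmu$. By Lemma \ref{lem:step}(i), its second coordinate $Z'$ does not depend on time. Write $X'_t=(\psi(Z')+M'_t,\,Z')$. Then $M'$ is a martingale in the filtration of $X'$ and has the marginals of $M$. By Lemma \ref{lem:self}(b), it has the law of $M$ and is independent of $Z'$. So $X'$ has the law of $X$.

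\textit{Lower bounds.} A martingale coupling of $\mu_0$ and $\mu_t$ also preserves the second coordinate, and $\mu_0$ is carried by the points $(\psi(z),z)$. Its displacement therefore has the law of $(M_t,0)$. Hence $\mathcal M_1(\mu_0,\mu_t)=\E|M_t|\geq\frac12\sqrt t$.

On the event that $M$ has finite $p$-variation for some $p<2$, continuity gives $\langle M\rangle_1=0$, so that $M$ is almost surely constant there. This event is null because $|M_1-M_0|=1$.

\textit{The Lipschitz bound.} Let $f:\R^2\to\R$ be $1$-Lipschitz and put $F(y)=\E f(S+y,Z)$. We show that $F$ is $C^2$ with $|F''|\leq14$. If $\Theta$ is the sum of two independent uniform variables on $[0,1]$, $g$ is continuous and $h>0$, then
\begin{equation}\label{eq:second}
\frac{\mathrm d^2}{\mathrm dy^2}\,\E\,g(y+h\Theta)=\frac{g(y+2h)-2g(y+h)+g(y)}{h^2}.
\end{equation}
Let $S^{(n)}$ and $Z^{(n)}$ be the $n$-th partial sums of $S$ and $Z$, with $Z^{(0)}=0$. Then
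\begin{equation*}
F(y)=\E f(S+y,0)+\sum_{n\geq1}\E\,g_n(S+y),\qquad g_n(x)=f(x,Z^{(n)})-f(x,Z^{(n-1)}).
\end{equation*}
As $S$ has the law of $\Theta$, formula \eqref{eq:second} bounds the second derivative of the first term by $2$ in absolute value.

The function $g_n$ depends only on the first $n$ pairs of bits and satisfies $|g_n|\leq3\cdot8^{-n}$. Given these bits, $S$ has the law of $S^{(n)}+2^{-n}\Theta$. By \eqref{eq:second}, the second derivative of the $n$-th term is continuous and bounded by $4^n\cdot4\cdot3\cdot8^{-n}=12\cdot2^{-n}$. Summing over $n$ gives $|F''|\leq14$.

Taylor's formula, the martingale property and Lemma \ref{lem:self}(a) now yield
\begin{equation*}
\Big|\int f\de\mu_t-\int f\de\mu_s\Big|=\big|\E F(M_t)-\E F(M_s)\big|\leq7\,\E(M_t-M_s)^2=7(t-s).
\end{equation*}
The bound on $\W_1(\mu_s,\mu_t)$ follows by Kantorovich--Rubinstein duality.
\end{proof}

\begin{remark}[Variations]
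Theorem \ref{thm:Lip} carries over to every $d\geq3$ by appending zero coordinates. Step 4 in the proof of Lemma \ref{lem:tree} uses only the finitely supported marginals at the times $s_0,\dots,s_N$. The uniqueness behind Theorem \ref{thm:unstable} is therefore already present in discretizations with finitely many dates and atoms.
\end{remark}

\begin{remark}[Scope]
The number of dates $N$ grows with the required accuracy, so Theorem \ref{thm:unstable} makes no assertion about a fixed finite set of dates. Our constructions also give no bound on the volatility of the approximating martingales in Theorem \ref{thm:generic}, or on that of $Z$ in Theorem \ref{thm:BM}. We do not know whether rigid laws remain generic among the martingales that obey a prescribed volatility bound.
\end{remark}

\end{document}
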